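\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\Rsp}{R_{\mathrm{sp}}}

\begin{document}

\title{A Short Proof of the Capacity Theorem for\\
Compressing Rank-Two Linear Functions\\ of Three Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ encoders observes some of three sources, and a decoder must
recover from their outputs, with zero error, a rank-two linear function over
a finite field that depends on all three sources. Guang, Sun and Zhang
determined the least possible rate per encoder for $m\le3$. A later version
of their paper, with Li, covers every $m$ by means of semi-matchings, a
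generalized Hall theorem and Fourier--Motzkin elimination. We give a short
proof from first principles, valid for every $m$, every connectivity state,
every finite field and every block length. The converse consists of the
cut-set bound and one more inequality, which follows by running the decoder
twice. Optimal codes come from a single exchange step for one type of
function and from a greedy choice for the other. We then read off the
capacities for $m\le3$, including the two models of capacity $3/4$, and
recover the fact that the strong-partition bound of network function
computation is not tight for these two models.
\end{abstract}

\section{Introduction}

Suppose that several ground stations report to one receiver through
satellites. Each satellite hears only some of the stations, the downlinks are
the scarce resource, and the receiver wants only a few linear combinations of
the data. A satellite that hears two stations can save bandwidth by combining
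their symbols, but how much can be saved depends on who hears whom. Sums and
identity functions are well understood \cite{AFKZ,HTYG}, and the first case
beyond them is that of two linear combinations of three sources. This case
was solved in \cite{GSZ,GLSZ}. Our purpose is to give a simpler proof.

\subsection{Related Works}

The satellite formulation of distributed source coding goes back to Yeung and
Zhang \cite{YZ}, and the distributed compression of a linear function to
K\"orner and Marton \cite{KM}. Cut-set bounds for zero-error computation over
networks were developed in \cite{AFKZ,HTYG} and sharpened through strong
partitions by Guang, Yeung, Yang and Li \cite{GYYL}.

The closest works are the two versions of the paper whose theorem we reprove.
Guang, Sun and Zhang \cite{GSZ} sorted the rank-two functions of three sources
into two types and found all capacities for at most three encoders. They pass
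to a network, evaluate the bound of \cite{GYYL} on it, and give codes class by
class for the connectivity states. Two models need a stronger converse, which
they obtain by estimating image sets of the encoding functions from both
sides. The revised version by Guang, Li, Sun and Zhang \cite{GLSZ}, which
states capacity in the reciprocal normalization, allows any number of
encoders. Its codes correspond to generalized semi-matchings, and its
achievability proof uses a generalized Hall theorem, derived from a criterion
for degree-constrained factors, together with Fourier--Motzkin elimination.

Among later works, Xu and Ge \cite{XG} characterize, by an argument related to
Rado's theorem, the row spaces that linear encoders can deliver at a given
load; the best row space must still be chosen. Sun \cite[Theorem~1]{Sun}
determines the rate region for two encoders with arbitrary linear
observations, which covers the case $m=2$.

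\subsection{Contributions and Organization of the Paper}

The capacities and the division into two types are due to \cite{GSZ,GLSZ}. Our
contribution is the proof in Sections~\ref{sec:prep}--\ref{sec:T2}. It quotes
no outside result and does not classify connectivity states.
\begin{itemize}
\item Section~\ref{sec:model} states the model and the theorem.
Section~\ref{sec:prep} normalizes the target function and proves the cut-set
bound.
\item Section~\ref{sec:conv} proves the only other converse that is needed. It
condenses the image-set counting of \cite{GSZ,GLSZ} into one injection, in the
manner of a genie-aided argument.
\item Sections~\ref{sec:T1} and~\ref{sec:T2} construct the codes. As in
\cite{GLSZ}, code design is treated as an assignment problem. We solve it
directly by reserving $k$ output symbols for each source, where $k$ is the
block length. The overlaps between the reservations then tell us where to
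code, so there are no auxiliary parameters to eliminate. The devices used
(unit copies of a vertex, exchange, greedy choice) are familiar from matching
theory.
\item Section~\ref{sec:small} deduces the values for $m\le3$ in
\cite[Theorems~3--6]{GSZ} and the application to network function computation
given there. Section~\ref{sec:end} concludes.
\end{itemize}

\section{The Function-Compression Problem}\label{sec:model}

\subsection{Model}

Write $[z]=\{1,\dots,z\}$. There are three sources, a set $V$ of $m$ encoders
and a decoder $\rho$. Source $i\in[3]$ produces a column vector
$\bx_i=(x_{i,1},\dots,x_{i,k})^\top\in\F^k$, which is observed by the encoders
in a nonempty set $\Gamma_i\subseteq V$. The triple
$\Omega=(\Gamma_1,\Gamma_2,\Gamma_3)$ is the \emph{connectivity state}. The
decoder wants $\bx T$, where $\bx=(\bx_1,\bx_2,\bx_3)$ and $T$ is a
$3\times2$ matrix of rank two over $\F$. As in \cite{GSZ}, we assume throughout
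that $\Gamma_1\cup\Gamma_2\cup\Gamma_3=V$ and that $T$ has no zero row.

A \emph{$(k,n)$ code} is a family of maps $\varphi_v:(\F^k)^3\to\F^n$,
$v\in V$, not necessarily linear, such that $\varphi_v$ depends only on those
$\bx_i$ with $v\in\Gamma_i$. It is \emph{admissible} if
$(\varphi_v(\bx))_{v\in V}$ determines $\bx T$ for every $\bx$. The
\emph{function-compression capacity} of the model $(3,m,\Omega,T)$ is
\[
\mathcal{C}(3,m,\Omega,T)
=\inf\{n/k:\text{ an admissible $(k,n)$ code exists}\}.
\]
This agrees with the definition in \cite{GSZ}, since an image set of size at
most $q^n$ can be labelled by $\F^n$.

\subsection{The Capacity Theorem}

Call $\{i,j\}\subseteq[3]$ an \emph{independent pair} if rows $i$ and $j$ of $T$
are linearly independent. At most one pair is dependent, for otherwise all
three rows would be proportional. We say that $T$ has \emph{type~1} if all
pairs are independent. Otherwise $T$ has \emph{type~2}, and we number the
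sources so that the dependent pair is $\{1,2\}$. These are the types of the
matrices $T_1$ and $T_2$ of \cite{GSZ}. Put
\[
\gamma_1=\min_{i\in[3]}|\Gamma_i|,\qquad
\gamma_2=\min_{\{i,j\}\text{ independent}}|\Gamma_i\cup\Gamma_j|,\qquad
R_0=\max\Big\{\frac1{\gamma_1},\frac2{\gamma_2}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $T$ be a $3\times2$ matrix over $\F$ of rank two with no zero row, and let
$m$ and $\Omega$ be arbitrary. Define
\[
R^*=\begin{cases}
R_0 & \text{if $T$ has type 1},\\[1mm]
\max\Big\{R_0,\ \dfrac{3}{m+|\Gamma_1\cap\Gamma_2|}\Big\}
& \text{if $T$ has type 2}.
\end{cases}
\]
For positive integers $k$ and $n$, an admissible $(k,n)$ code exists if and
only if $n/k\ge R^*$. In particular, $\mathcal{C}(3,m,\Omega,T)=R^*$.
\end{theorem}

To compare with \cite{GSZ}, let $T[I]$ consist of the rows of $T$ indexed by
$I$, and let $I_\Gamma=\{i:\Gamma_i\subseteq\Gamma\}$. The rank of
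$T[I_\Gamma]$ is positive exactly when $\Gamma$ contains some $\Gamma_i$. It is
two exactly when $\Gamma$ contains $\Gamma_i\cup\Gamma_j$ for some independent
pair. Hence
\begin{equation}\label{eq:R0}
R_0=\max_{\emptyset\ne\Gamma\subseteq V}\frac{\Rank(T[I_\Gamma])}{|\Gamma|}.
\end{equation}

\section{Preparatory Results}\label{sec:prep}

\subsection{Normal Forms of the Target Function}

Let $w\in\F^3$ span the left kernel of $T$. Knowing $(x_1,x_2,x_3)T$ is the
same as knowing $(x_1,x_2,x_3)$ up to a multiple of $w$. The support of $w$ is
$\{1,2,3\}$ for type~1 and $\{1,2\}$ for type~2. Multiplying a source by a
nonzero constant merely renames its symbols, so we may take $w=(1,1,1)$ or
$w=(1,1,0)$. Thus, for each $t\in[k]$, the decoder has to find
\begin{itemize}
\item for type~1, the three differences $x_{i,t}-x_{j,t}$, $i<j$, any two of
which give the third;
\item for type~2, the difference $x_{1,t}-x_{2,t}$ and the symbol $x_{3,t}$.
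\end{itemize}

\subsection{Slots and the Cut-Set Bound}

Regard each of the $n$ output symbols of an encoder as a \emph{slot}. Let
$E=V\times[n]$ be the set of all slots and $E_i=\Gamma_i\times[n]$ the set of
slots that observe source $i$, so that $E=E_1\cup E_2\cup E_3$. The condition
$n/k\ge R^*$ says precisely that
\begin{align}
|E_i|&\ge k &&\text{for every } i\in[3],\label{eq:one}\\
|E_i\cup E_j|&\ge 2k &&\text{for every independent pair }\{i,j\},
\label{eq:two}\\
|E|+|E_1\cap E_2|&\ge 3k &&\text{if $T$ has type 2}.\label{eq:three}
\end{align}

Every admissible code satisfies \eqref{eq:one} and \eqref{eq:two}, by the usual
cut-set argument. Indeed, set the sources outside a set $I\subseteq[3]$ to
zero. The target still takes $q^{k\Rank(T[I])}$ values, and only the slots in
$\bigcup_{i\in I}E_i$ can vary. So there are at least $k\Rank(T[I])$ such slots.

To prove Theorem~\ref{thm:main}, it remains to show that \eqref{eq:three} is
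necessary (Lemma~\ref{lem:conv}) and that the conditions are sufficient
(Lemmas~\ref{lem:T1} and~\ref{lem:T2}).

\section{The Converse Beyond the Cut-Set Bound}\label{sec:conv}

\begin{lemma}\label{lem:conv}
If $T$ has type 2, every admissible $(k,n)$ code satisfies \eqref{eq:three}.
\end{lemma}

\begin{proof}
For an input $\bx$, put $\bx^\circ=(\bx_1,\bz,\bx_3)$. The two lists
\[
\big(\varphi_v(\bx)\big)_{v\in V}
\qquad\text{and}\qquad
\big(\varphi_v(\bx^\circ)\big)_{v\in\Gamma_1\cap\Gamma_2}
\]
contain $|E|+|E_1\cap E_2|$ symbols in all, so it suffices to show that they
determine the $3k$ symbols of $\bx$.

Decoding the first list gives $\bx_1-\bx_2$ and $\bx_3$. We now know
$\varphi_v(\bx^\circ)$ for every $v$: it equals $\varphi_v(\bx)$ if
$v\notin\Gamma_2$, it equals $\varphi_v(\bz,\bz,\bx_3)$ if $v\notin\Gamma_1$,
and otherwise it is in the second list. Decoding these outputs gives
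$\bx_1-\bz=\bx_1$, and hence also $\bx_2$.
\end{proof}

For $m=3$ and $|\Gamma_1\cap\Gamma_2|=1$, the lemma reads $4n\ge3k$. This is the
converse for the two models of \cite[Theorem~3]{GSZ}.

\section{Optimal Codes for the Models of Type 1}\label{sec:T1}

\begin{lemma}\label{lem:T1}
If $T$ has type 1 and \eqref{eq:one} and \eqref{eq:two} hold, then an
admissible $(k,n)$ code exists.
\end{lemma}

\begin{proof}
By \eqref{eq:one}, there are $k$-element sets $B_i\subseteq E_i$, $i\in[3]$.
Choose them so as to minimize
\[
b=|B_1\cap B_2|+|B_1\cap B_3|+|B_2\cap B_3|.
\]
Consider a pair $\{i,j\}$, and let $h$ be the third index. By \eqref{eq:two},
\[
\big|(E_i\cup E_j)\setminus(B_i\cup B_j)\big|
\ge 2k-|B_i\cup B_j|=|B_i\cap B_j|.
\]
So the slots $e\in B_i\cap B_j$ can be given distinct \emph{partners}
$e'\in(E_i\cup E_j)\setminus(B_i\cup B_j)$.

Take one such couple $(e,e')$, and name the indices so that $e'\in E_i$.
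Replacing $e$ by $e'$ in $B_i$ would lower $|B_i\cap B_j|$ by one and leave
$|B_j\cap B_h|$ unchanged. By minimality it would have to raise
$|B_i\cap B_h|$, which means that
\[
e\notin B_h\qquad\text{and}\qquad e'\in B_h.
\]
Thus $e$ lies in $B_i$ and $B_j$ only, and $e'$ lies in $B_h$ only. It follows
that the $b$ couples arising from the three pairs $\{i,j\}$ are disjoint, and
that each couple contains exactly one slot of each of $B_1,B_2,B_3$. The
couples cover all the overlaps, so deleting them from $B_1,B_2,B_3$ leaves
three disjoint sets of size $k-b$.

Number the couples $t=1,\dots,b$. In the $t$th couple, with indices named as
above, $e\in E_i\cap E_j$ sends $x_{i,t}-x_{j,t}$ and $e'\in E_i\cap E_h$ sends
$x_{i,t}-x_{h,t}$. For each $i\in[3]$, the remaining $k-b$ slots of $B_i$ send
$x_{i,b+1},\dots,x_{i,k}$. Unused slots send zero. For every $t\in[k]$, the
decoder receives two of the three differences or all three symbols, so the
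code is admissible.
\end{proof}

\section{Optimal Codes for the Models of Type 2}\label{sec:T2}

\begin{lemma}\label{lem:T2}
If $T$ has type 2 and \eqref{eq:one}--\eqref{eq:three} hold, then an admissible
$(k,n)$ code exists.
\end{lemma}

\begin{proof}
Order the slots so that those outside $E_3$ come first, those in
$W=E_1\cap E_2\cap E_3$ come next, and the others come last. For $i=1,2$, let
$B_i$ consist of the first $k$ slots of $E_i$, which exist by \eqref{eq:one},
and put $D_i=B_i\cap E_3$. We claim that
\begin{equation}\label{eq:room}
|D_1\cup D_2|\le|E_3|-k.
\end{equation}
Since $|E_3|\ge k$ and $|E_i\cup E_3|\ge2k$, we have
\[
|D_i|=\max\{0,\ k-|E_i\setminus E_3|\}\le|E_3|-k.
\]
This proves \eqref{eq:room} if one of $D_1,D_2$ contains the other. Suppose that
neither does. Each $D_i$ is an initial segment of $W$ or contains $W$, so both
must be nonempty and contain $W$. Therefore
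\begin{align*}
|D_1\cup D_2|&\le 2k-|E_1\setminus E_3|-|E_2\setminus E_3|-|W|\\
&=2k-|E\setminus E_3|-|E_1\cap E_2|\ \le\ |E_3|-k,
\end{align*}
where the equality is inclusion--exclusion on $E\setminus E_3$ and the last
step is \eqref{eq:three}. This proves the claim.

By \eqref{eq:room}, there are $k$ slots of $E_3$ outside $B_1\cup B_2$, and we
let them send $\bx_3$. With $b=|B_1\cap B_2|$, the slots of $B_1\cap B_2$ send
$x_{1,t}-x_{2,t}$ for $t=1,\dots,b$. For $i=1,2$, the remaining $k-b$ slots of
$B_i$ send $x_{i,b+1},\dots,x_{i,k}$. Unused slots send zero. The decoder obtains
$\bx_1-\bx_2$ and $\bx_3$, as required.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{The Models with at Most Three Encoders}\label{sec:small}

\subsection{Explicit Capacities}

Define a connectivity state $\Omega_0$ for $m=2$, and two states
$\Omega_1,\Omega_2$ for $m=3$, by
\begin{align*}
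\Omega_0&=\big(\{v_1\},\ \{v_2\},\ \{v_1,v_2\}\big),\\
\Omega_1&=\big(\{v_1,v_2\},\ \{v_1,v_3\},\ \{v_2,v_3\}\big),\\
\Omega_2&=\big(\{v_1,v_2\},\ \{v_1,v_3\},\ \{v_1,v_2,v_3\}\big).
\end{align*}
States that differ by a renaming of the encoders are identified. In view of
\eqref{eq:R0}, the next statement comprises \cite[Theorems~3--6]{GSZ}.

\begin{cor}\label{cor:small}
Let $m\le3$. If $T$ has type 2, the capacity is $3/2$ for $\Omega_0$ and $3/4$
for $\Omega_1$ and $\Omega_2$. For all other models of either type,
\[
\mathcal{C}(3,m,\Omega,T)=R_0=
\begin{cases}
2 & \text{if }\gamma_2=1,\\
2/3 & \text{if }\gamma_2=3\text{ and }\gamma_1\ge2,\\
1 & \text{otherwise}.
\end{cases}
\]
\end{cor}

\begin{proof}
The values of $R_0$ follow from its definition. Put $c=|\Gamma_1\cap\Gamma_2|$
and suppose that $T$ has type~2 and $3/(m+c)>R_0$. Since
$m+c\ge|\Gamma_1|+|\Gamma_2|\ge2\gamma_1\ge2$, we have $R_0\ne2$.

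If $R_0=1$, then $m+c=2$ and $m\ge\gamma_2\ge2$. So $m=\gamma_2=2$ and $c=0$,
which forces $\Omega=\Omega_0$. If $R_0=2/3$, then $m=\gamma_2=3$ and
$4\le m+c<9/2$. So $c=1$ and $|\Gamma_1|=|\Gamma_2|=2$, and $\Gamma_3$ contains
both $V\setminus\Gamma_1$ and $V\setminus\Gamma_2$. This forces
$\Omega\in\{\Omega_1,\Omega_2\}$. For these three states,
Theorem~\ref{thm:main} gives the stated values.
\end{proof}

\subsection{Application to Network Function Computation}

Following \cite{GSZ}, form a network $\mathcal{N}$ with $\lceil m/2\rceil$
parallel edges from source $i$ to each $v\in\Gamma_i$, and one edge from each
$v\in V$ to $\rho$. Its \emph{computing capacity} is the supremum of $k/n$ over
network codes that deliver $\bx T$ to $\rho$ with $n$ symbols per edge. Any such
network code gives an admissible $(k,n)$ code. Conversely, an encoder in
Lemma~\ref{lem:T1} or~\ref{lem:T2} uses at most $n$ symbols of each source, so
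those codes run on $\mathcal{N}$. The computing capacity is therefore $1/R^*$.

For an edge set $C$, let $I_C$ be the set of sources all of whose paths to
$\rho$ meet $C$, and let $K_C\supseteq I_C$ be the set of sources with some path
to $\rho$ that meets $C$. A partition $C_1,\dots,C_p$ of a nonempty set $C$ is
\emph{strong} if every $I_{C_a}$ is nonempty and
$I_{C_a}\cap K_{C_{a'}}=\emptyset$ for $a\ne a'$. With $J$ the disjoint union of
the $I_{C_a}$, its \emph{rank} is
\[
r=\sum_{a=1}^p\Rank(T[I_{C_a}])+\Rank(T[I_C])-\Rank(T[J]).
\]
Let $\Rsp$ be the maximum of $r/|C|$ over all $C$ and all strong partitions. The
bound of \cite{GYYL}, in the form used in \cite{GSZ}, states that the computing
capacity is at most $1/\Rsp$, that is, $\Rsp\le R^*$.\footnote{For
completeness, here is the argument. Choose $L\subseteq I_C\setminus J$ indexing a
basis of the row space of $T[I_C]$ modulo that of $T[J]$, and set the sources
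outside $J\cup L$ to zero. The symbols on $C$ determine the target and hence the
sources in $L$. Once these are fixed, the symbols on $C_a$ depend only on the
sources in $I_{C_a}$, and by the cut-set argument they take at least
$q^{k\Rank(T[I_{C_a}])}$ values. The blocks vary independently, so
$n|C|\ge kr$.}

\begin{cor}[\cite{GSZ}]
Let $m\le3$. Then $\Rsp=R^*$ unless $T$ has type 2 and
$\Omega\in\{\Omega_1,\Omega_2\}$. For these two models, the computing capacity
is $4/3$, whereas the bound $1/\Rsp$ equals $3/2$.
\end{cor}

\begin{proof}
Taking $p=1$ and $C=\{(v,\rho):v\in\Gamma\}$, with $\Gamma$ attaining the maximum
in \eqref{eq:R0}, gives $\Rsp\ge R_0$. For type~2 and $\Omega_0$, the two edges
into $\rho$, taken as separate blocks, form a strong partition of rank $3$. By
Corollary~\ref{cor:small}, $\Rsp=R^*$ outside the two exceptional models.

In those models $R^*=3/4$ and $R_0=2/3$, so it remains to show that
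$r/|C|\le2/3$. An edge set that separates source $i$ from $\rho$ contains, for
every $v\in\Gamma_i$, either $(v,\rho)$ or two edges into $v$. Hence
$|C|\ge|\bigcup_{i\in I_C}\Gamma_i|$, and \eqref{eq:R0} gives $r/|C|\le2/3$ when
$p=1$. Since $\gamma_1=2$, it also follows that every block has at least two
edges, and that a block with exactly two consists of edges into $\rho$. Only
three edges enter $\rho$, so $p\ge2$ implies $|C|\ge5$. As
$r\le|J|+|I_C\setminus J|\le3$, the ratio is then at most $3/5$.
\end{proof}

\section{Conclusion}\label{sec:end}

For a rank-two linear function that depends on all three sources, the capacity
theorem of \cite{GSZ,GLSZ} follows from the cut-set bound, one injection, one
exchange step and one greedy choice. The resulting codes send only source
symbols and differences of two of them, after rescaling, and they are optimal
at every block length. The proof never uses that the encoders have equally many
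slots. If encoder $v$ may send $n_v$ symbols, then
\eqref{eq:one}--\eqref{eq:three} remain necessary and sufficient, with $n_v$
slots at $v$. Both constructions rely on there being three sources, and we make
no claim for four or more.

\end{document}
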